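# Thresholds for the survival of causal relations in random marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Partial Ancestral Graph (PAG) records what conditional independence reveals about causation when some variables are unmeasured. Dropping further variables cannot contradict its conclusions, but it can erase them. We determine how many are erased in the standard benchmark model: a random DAG with $n$ variables and degree parameter $d$, in which each variable is hidden with probability $q$. For $d\gg\log n$ we find the exact limiting fractions of ancestral and non-ancestral relations that remain identifiable. Almost all ancestral relations survive precisely when $qd\le(1+o(1))\min\{\log d,\frac12\log(n/d)\}$. Almost all non-ancestral relations survive precisely when $qd\le(1+o(1))\log n$. For $d\sim c\log n$ with $c>1$, a positive fraction of the ancestral relations survives if and only if $q<1/2$, and for $c\le2$ that fraction is $1-2q$. These limits bind every sound method that uses conditional independence alone, at any sample size.

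## 1 INTRODUCTION

When part of a causal system is unmeasured, the independencies and ancestral relations of the remaining variables are described by a Maximal Ancestral Graph (MAG) [11]. The independencies determine the MAG only up to **Markov equivalence**. Given correct tests, the FCI algorithm [15, 18] returns the PAG of the equivalence class. A causal claim is **invariant** if it holds throughout the class, and only invariant claims can be justified by conditional independence.

Roumpelaki, Borboudakis, Triantafillou and Tsamardinos [12] asked how such claims depend on the choice of measured variables. They ran FCI on random marginals of random DAGs. Agreement with the full PAG fell as networks became denser and marginals smaller, and negative claims were much more stable than positive ones. Two effects are present in such an experiment. Statistical errors create conflicts, and these are what [12] measured. Marginalization also destroys information, and no amount of data repairs that loss.

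We quantify this second effect. The **survival rates** $r^+$ and $r^-$ are the fractions of true ancestral and non-ancestral relations among the retained variables that are invariant in the marginal. Let $\lambda=qd$, which is essentially the mean number of hidden neighbors of a variable. For $d\gg\log n$ we prove
$$r^+=b^2-(b-a)_+^2+o(1),\qquad r^-=1-(1-\gamma)^2+o(1),\tag{1}$$
where $z_+=\max\{z,0\}$ and
$$a=\min\Big\{1,\frac{\log d}{\lambda}\Big\},\quad b=\min\Big\{1,\frac{\log (n/d)}{2\lambda}\Big\},\quad \gamma=\min\Big\{1,\frac{\log n}{\lambda}\Big\}.\tag{2}$$
Thus hiding a vanishing fraction of the variables can erase almost every causal conclusion. At degree $c\log n$, $c>1$, a constant fraction can be hidden, and we show that the critical fraction is one half.

The constants in (2) count variables that have no hidden parent. A cause at relative position $x$ in the causal order needs such a child, and it has about $de^{-\lambda x}$ of them. An effect at position $y$ needs two such variables in a row among its nearest ancestors, and there are about $(n/d)e^{-2\lambda y}$ such pairs. A negative claim about a variable at position $x$ needs just one anywhere after it, and there are about $ne^{-\lambda x}$.

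Section 2 fixes notation and lists the results we quote. Section 3 gives conditions for and against invariance in an arbitrary DAG. Section 4 reviews related work, proves the main results (Theorems 4.6 and 4.7), and applies them to the ranking method of [12]. Section 5 discusses their scope.

## 2 PRELIMINARIES

Let $\mathcal G$ be a DAG on $\mathbf V=\{1,\dots,n\}$ whose edges point from earlier to later vertices. The vertices of $\mathbf L$ are hidden and those of $\mathbf O=\mathbf V\setminus\mathbf L$ are observed. There is no selection bias. We write $X\dashrightarrow Y$ if $X\ne Y$ and a directed path leads from $X$ to $Y$. The set $\mathrm{an}(\mathbf S)$ consists of $\mathbf S$ and its ancestors, and $\mathrm{pa}(\mathbf S)$ is the set of parents of members of $\mathbf S$. Parents, children and ancestors refer to $\mathcal G$ unless stated otherwise.

Let $\mathcal M$ be the MAG of $\mathcal G$ over $\mathbf O$, and $\mathcal P[_{\mathbf L}$ its PAG. The word *adjacent* always refers to $\mathcal M$. Following [12], $An=An_{\mathcal P[_{\mathbf L}}$ contains the pairs $(X,Y)$ of distinct observed vertices with $X\dashrightarrow Y$ in every MAG equivalent to $\mathcal M$. The set $NAn=NAn_{\mathcal P[_{\mathbf L}}$ contains those with $X\dashrightarrow Y$ in none. The relation $An$ is transitive.

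We use four known facts.

* **F1** [11]. On $\mathbf O$, the graphs $\mathcal M$ and $\mathcal G$ have the same separations and ancestral relations. Two vertices are adjacent if and only if no observed set d-separates them. This holds if and only if $\mathcal G$ has an **inducing path** between them: a path whose interior non-colliders are hidden and whose colliders are ancestors of an endpoint. Marginals of MAGs also preserve separations and ancestral relations, so a relation that is invariant in a marginal is invariant in the larger model.
* **F2** [19, Proposition 1]. Equivalent MAGs have the same adjacencies and unshielded colliders.
* **F3** [2, Lemma 2]. If an observed set $\mathbf S$ separates $X$ from $W$ and $\mathbf S\cup\{Y\}$ does not, then $(Y,X)\in NAn$.
* **F4** [19, Lemma 1]. Replacing $Z\to Y$ by $Z\leftrightarrow Y$ in a MAG gives an equivalent MAG if, in that MAG:
  1. there is no other directed path from $Z$ to $Y$;
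  2. $C\to Z$ implies $C\to Y$, and $C\leftrightarrow Z$ implies $C\to Y$ or $C\leftrightarrow Y$;
  3. there is no path $\langle W,\dots,C,Z,Y\rangle$ with at least three edges in which $W$ is not adjacent to $Y$ and every vertex between $W$ and $Z$ is a collider and a parent of $Y$.

An edge $Z\to Y$ of a MAG is **visible** [17] if there is a path $W\ast\!\!\to C_1\leftrightarrow\dots\leftrightarrow C_k=Z$, $k\ge1$, with $W$ not adjacent to $Y$ and $C_i\to Y$ for all $i$.

An invisible edge that satisfies condition 1 of F4 also satisfies the other two. Any $C\ast\!\!\to Z$ is adjacent to $Y$, so ancestrality gives condition 2. A path violating condition 3 would have $C\leftrightarrow Z$ by condition 1, and would make the edge visible.

## 3 INVARIANT CAUSAL RELATIONS IN A MARGINAL

Theorem 3.1 of [12] reads $An$ from the PAG. We do not use it, since its completeness proof has a gap [9] and we need conditions on $\mathcal G$ itself.

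Let $\mathbf A=\mathrm{an}(\mathbf A)$, and keep only those edges within $\mathbf A$ whose tail is hidden. The connected components are the **blocks** of $\mathbf A$. They are the c-components of [16] together with their hidden vertices. The **closure** of a block $\mathbf K$ is $\mathbf K\cup\mathrm{pa}(\mathbf K)$. Blocks and closures can only grow when $\mathbf A$ grows. A hidden vertex lies in no closure except that of its own block.

The first lemma is a form of the moralization criterion [8].

**Lemma 3.1** *Observed vertices $A,B$ are d-connected given $\mathbf S\subseteq\mathbf O\setminus\{A,B\}$ if and only if they are joined by a sequence of observed vertices outside $\mathbf S$ in which consecutive terms share the closure of a block of $\mathrm{an}(\{A,B\}\cup\mathbf S)$. They are adjacent if and only if they share the closure of a block of $\mathrm{an}(A,B)$.*

**Proof** Make every family $\{V\}\cup\mathrm{pa}(V)$ in the ancestral set a clique. By [8], d-connection means that this moral graph has a path from $A$ to $B$ avoiding $\mathbf S$. Every family lies in a closure, and a hidden vertex lies in only one. Hence consecutive observed vertices of the path share a closure.

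Conversely, the hidden vertices of a block form a connected subgraph of the moral graph, because hidden parents of a common child are joined. Every observed member of the closure is joined to one of them. A block with no hidden vertex is a singleton, and its closure is a family. So two observed members of a closure are always joined by a path with hidden interior.

For the last claim, a shared closure in $\mathrm{an}(A,B)$ persists for every $\mathbf S$. If there is none, the other observed vertices of $\mathrm{an}(A,B)$ separate $A$ from $B$. ■

A vertex is **clean** if it and all its parents are observed. The parents of a clean vertex separate it from every other earlier vertex. Its earlier neighbors in $\mathcal M$ are therefore exactly its parents in $\mathcal G$.

We say that $W$ **anchors** $V$ if $W\to V$ in $\mathcal M$ and $(V,W)\in NAn$. Parts 1 and 2 of the next lemma are the first two orientation rules of FCI.

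**Lemma 3.2**

1. *If $V$ has two non-adjacent parents in $\mathcal M$, each of them anchors $V$.*
2. *Suppose $W$ anchors $V$, and $V\to Z_1\to\dots\to Z_k$ is a path in $\mathcal M$ with no $Z_i$ adjacent to $W$. Then $(V,Z_k)\in An$ and $Z_k$ is anchored.*
3. *Suppose $W$ and $Z$ are clean, $W$ anchors $Z$, $Z\dashrightarrow Y\in\mathbf O$, and $Z$ is the only child of $W$ in $\mathrm{an}(Y)$. Then $(Z,Y)\in An$ and $Y$ is anchored.*

**Proof** Part 1 follows from F2.

For part 2, shorten the path until it has no chord. All consecutive triples of $W,V,Z_1,\dots,Z_k$ are then unshielded non-colliders. In any equivalent MAG the first edge is into $V$, so F2 directs all the others toward $Z_k$.

For part 3, the only closures in $\mathrm{an}(Y)$ that contain $W$ are the families of $W$ and $Z$. By Lemma 3.1, $W$ is adjacent to no member of $\mathrm{an}(Y)$ later than $Z$. Apply part 2. ■

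We next need ways to refute invariance. A vertex $V$ is **attached** to $Y$ if it lies in the block of $Y$ in $\mathrm{an}(V,Y)$. It is **covered** by $Y$ if it lies in the closure of that block.

**Theorem 3.3** *Let $X,Y\in\mathbf O$.*

1. *If every child of $X$ is attached to $X$, then $(X,V)\notin An$ for all $V$.*
2. *If $(X,Y)\in An$, then $\mathcal G$ has an edge $W\to Z$ such that $X\in\mathrm{an}(Z)$, $Z\in\mathrm{an}(Y)$, $Z$ is not attached to $Y$, and $W$ is not covered by $Y$.*
3. *If $X\dashrightarrow Y$ and each of $X,Y$ covers every vertex, then $(Y,X)\notin NAn$.*

**Proof** (1) We turn $X$ into a noisy measurement of a hidden variable. Rename $X$ as a hidden vertex $X^*$, and add a new observed vertex $X$ whose only edge is $X^*\to X$. Separation statements that do not mention $X$ are unaffected.

For a statement that mentions $X$, consider its ancestral set in $\mathcal G$. Every child of $X$ in this set lies in the block of $X$, so $X$ lies in only one closure. The modification adds $X^*$ to that block and leaves the observed part of every closure unchanged. By Lemma 3.1 the new MAG is equivalent to $\mathcal M$. In it, $X$ has no descendants.

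(2) Let $\mathbf R$ consist of the tails of the visible edges into $Y$, together with their ancestors in $\mathcal M$. As long as $Y$ has a parent outside $\mathbf R$ in the current MAG, take the latest such parent $Z$ and replace $Z\to Y$ by $Z\leftrightarrow Y$.

Each step preserves equivalence by F4. Another directed path from $Z$ to $Y$ would pass through a later parent of $Y$ and put $Z$ in $\mathbf R$. The edge is also still invisible, since earlier steps have only removed parents of $Y$. At the end all ancestors of $Y$ lie in $\mathbf R$, so $X\in\mathbf R$.

Thus $X\in\mathrm{an}(Z)$ for some visible $Z\to Y$, witnessed by a path $W'\ast\!\!\to C_1\leftrightarrow\dots\leftrightarrow C_k=Z$. We now argue as for the unconfoundedness of visible edges [17, Lemma 9].

The ends of an edge $A\ast\!\!\to B$ share a closure in $\mathrm{an}(A,B)$. Since $B$ has no child in that set, it lies in the block itself. Hence all $C_i$ lie in one block $\mathbf K$ of $\mathrm{an}(W',Y)$, whose closure contains $W'$. As $W'$ and $Y$ are not adjacent, $Y\notin\mathbf K$. So $Z$ is not attached to $Y$.

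If $Z$ has a hidden parent $W$, the only closure in $\mathrm{an}(Y)$ containing $W$ is that of the block of $Z$, so $W$ is not covered. Otherwise $\mathbf K=\{Z\}$, and $W=W'$ is a parent of $Z$. It is not covered because it is not adjacent to $Y$.

(3) If $X\in\{A,B\}\cup\mathbf S$, then $A$ and $B$ both lie in the closure of the block of $X$, so they are d-connected given $\mathbf S$. Thus $X$ occurs in no separation statement, and neither does $Y$. Exchanging their names gives an equivalent MAG in which $Y\dashrightarrow X$. ■

## 4 SURVIVAL OF CAUSAL RELATIONS IN RANDOM MARGINALS

Let $1\le d\le n$. Include each edge $i\to j$, $i<j$, independently with probability $\rho=1-e^{-d/n}$. For $d=o(n)$ the mean degree is asymptotic to $d$. Hide each vertex independently with probability $q<1$. Pooling numerators and denominators as in [12], define
$$r^+=\frac{\mathbb E|An|}{\mathbb E\,\#\{(X,Y):X\dashrightarrow Y\}},\qquad r^-=\frac{\mathbb E|NAn|}{\mathbb E\,\#\{(X,Y):\text{not }X\dashrightarrow Y\}},$$
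where $X,Y$ range over distinct observed vertices. We always condition on the pair under study being observed. "With high probability" (whp) means with probability $1-o(1)$ as $n\to\infty$. Logarithms are natural.

### 4.1 Related Work

Reachability in this random DAG is well understood [10, 14]. A positive fraction of pairs is causally related once $d\ge c\log n$ with $c>1$, and this is the range we study.

The closest results on identifiability concern the sizes of equivalence classes. Katz et al. [7] show that a fully observed random DAG of constant density has a bounded expected number of unoriented edges. Schmid and Sly [13] treat uniformly random DAGs. Jahn et al. [6] prove lower bounds on class sizes for sparse DAGs and uniformly random mixed graphs. Chevalley et al. [1] study orientation errors under random interventions. None of these determines which ancestral relations remain invariant after marginalization.

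Frot et al. [5] point out that a few influential hidden variables can make a MAG dense and uninformative. Our theorems locate that loss quantitatively. Faller et al. [4] use agreement between marginals to evaluate discovery algorithms.

### 4.2 Finding invariant relations

Put $N=n/d$ and $\ell=\log N$. Give vertex $V$ the **time** $t(V)=V/N$, so that times range over $(0,d]$. Then $1/(2N)\le\rho\le1/N$, and $k$ specified edges are all absent with probability $e^{-k/N}$.

The expected number of directed paths from $A$ to a later vertex $B$ is
$$\rho(1+\rho)^{B-A-1}\le N^{-1}e^{t(B)-t(A)}.\tag{3}$$
For paths with hidden interior, the same computation gives the bound $N^{-1}e^{q(t(B)-t(A))}$.

The following growth estimate is standard [10, 14]. We include the version we need.

**Lemma 4.1** *Let a vertex be followed by a pool of $uN$ vertices, with all edges among these vertices unexposed. Let $R$ count the vertex and its descendants along paths in the pool, and let $\omega\to\infty$. Then whp $R\ge\min\{N,e^u\}/\omega$. If $u\ge\log N+\omega$, then whp $R\ge\omega N/4$. The same holds for ancestors in a preceding pool.*

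**Proof** Scan the pool in order. The wait for the count to rise from $j$ to $j+1$ is geometric with mean $(1-e^{-j/N})^{-1}\le1+N/j$. Reaching $k\le\lceil N\rceil$ therefore takes a number of steps with mean at most $N(\log k+2)$ and variance at most $7N^2$. Chebyshev's inequality gives the first claim.

In the second case, whp the count reaches $N$ with $\omega N/2$ vertices left. Each of them then joins with probability at least $1-1/e$. ■

Together with (3), this shows that
$$\mathbb P(X\dashrightarrow Y)\to1\text{ or }0\quad\text{when}\quad t(Y)-t(X)-\log N\to+\infty\text{ or }-\infty.\tag{4}$$

**Lemma 4.2** *If $N\to\infty$, $q\le1/2$ and $t(X)\to\infty$, then whp $X$ is anchored by one of its parents in $\mathcal G$.*

**Proof** Fix $K$. The number of observed parents of $X$ with time at most $K$ is asymptotically Poisson with mean at least $K/2$. By (3), two given vertices of that period have intersecting ancestral sets with probability $O_K(1/N)$, independently of the edges into $X$. Vertices with disjoint ancestral sets are not adjacent. Apply Lemma 3.2(1) and let $K\to\infty$. ■

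When we collect anchored vertices or invariant descendants up to some time, we evaluate these properties in the model on the vertices up to that time. They then do not depend on later edges, and by F1 they persist in the whole model.

The next lemma carries invariance across a time gap of length $\ell+2$, at the price of finding two clean vertices.

**Lemma 4.3** *Let $N\to\infty$, $q\le1/2$ and $\tau=t(Y)-\ell-2>0$. Let $\mathbf D$ be a set of anchored vertices of time at most $\tau$, determined along with their anchors by the model up to time $\tau$. Suppose that whp $|\mathbf D|\ge m$, where $m\le N$ and $me^{-2q\tau}\to\infty$. Then whp $Y$ is anchored and $(V,Y)\in An$ for some $V\in\mathbf D$.*

**Proof** Put $\kappa=e^{-q\tau}$. Let $\mathbf J_1$ and $\mathbf J_2$ be the vertices with times in $(\tau,\tau+1]$ and $(\tau+1,\tau+2]$. Let $\mathbf A$ be the part of $\mathrm{an}(Y)$ later than $\mathbf J_2$.

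Expose $\mathbf L$, the edges up to time $\tau$, and the edges among vertices later than $\mathbf J_2$. By Lemma 4.1 and (3), $N/C\le|\mathbf A|\le CN$ with probability arbitrarily close to one for a large constant $C$. We assume this, and let implied constants depend on $C$.

The hypotheses give $q\tau\le\ell$. So whp at most $N(q\tau+2)$ vertices up to time $\tau+2$ are hidden, and at least a third of each $\mathbf J_i$ is observed. Each observed vertex there is then clean with probability $\Omega(\kappa)$.

Call $W\in\mathbf J_1$ *eligible* if it is clean and has no child in $\mathbf J_1\cup\mathbf A$. Call $Z\in\mathbf J_2$ *eligible* if it is clean, has a child in $\mathbf A$, and has a parent in $\mathbf D$. For observed vertices, these requirements concern disjoint sets of unexposed edges: cleanness concerns edges with hidden tails, and the others concern edges with observed tails. Hence whp $\mathbf J_1$ has $\Omega(\kappa N)$ eligible vertices and $\mathbf J_2$ has $\Omega(\kappa m)$.

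Now expose the edges from eligible vertices of $\mathbf J_1$ to $\mathbf J_2$. Independently and with probability $\Omega(\kappa m/N)$, each such vertex has exactly one child in $\mathbf J_2$, and that child is eligible. Since $\kappa^2m\to\infty$, whp this happens for some $W$. Take the first such $W$, with child $Z$.

Let $V$ be the earliest parent of $Z$ in $\mathbf D$, and let $V'$ be its anchor. The edge $V\to W$ is unexposed. The edge $V'\to Z$ is absent if $V'\in\mathbf D$, and unexposed otherwise. So whp both are absent.

As $W$ and $Z$ are clean, $V'$ is not adjacent to $Z$, and $V$ is not adjacent to $W$. By Lemma 3.2, $(V,Z)\in An$ and $W$ anchors $Z$. Finally, $Z$ is the only child of $W$ in $\mathrm{an}(Y)$, so Lemma 3.2(3) applies. ■

Before time $\ell$, invariance spreads without the help of clean vertices.

**Lemma 4.4** *Fix $q<1/2$ and $\delta>0$. Suppose $N\to\infty$, $t(X)\to\infty$ and $t(X)+\delta\ell\le\tau\le(1-\delta)\ell$. Then whp at least $e^{\tau-t(X)}/\ell$ vertices $V$ of time at most $\tau$ are anchored and satisfy $(X,V)\in An$.*

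**Proof** Discard all vertices after time $\tau$. Whp the following hold.

* $X$ is anchored by a parent $W$, by Lemma 4.2.
* $X$ has at least $2e^{\tau-t(X)}/\ell$ observed descendants, by Lemma 4.1.
* No directed path has $j=\lceil10\ell\rceil$ edges, since the expected number of such paths is at most $N\ell\cdot\ell^j/j!=o(1)$.

Let $V$ be an observed descendant for which the conclusion fails, and let $\pi$ be a path $W\to X\to\dots\to V$ in $\mathcal G$. Its observed vertices form a directed path in $\mathcal M$. By Lemma 3.2(2), an inducing path joins $W$ to one of them after $X$.

This inducing path is not contained in $\pi$, on which $X$ is an observed non-collider. It therefore has an *excursion*: a subpath that shares its two endpoints with $\pi$, but no other vertex and no edge. The colliders of the excursion are ancestors of $V$. They cut it into collider-free segments with hidden interiors.

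Put $k_0=\lceil2/\delta\rceil$. Keep the whole excursion if it has at most $k_0$ colliders. Otherwise keep the part up to its $k_0$-th collider. From each kept collider in turn, follow a directed path toward $V$ until it meets $\pi$, the kept part, or a previously added path. Each added path uses only new edges. The resulting subgraph has $O(\ell)$ vertices.

We bound the expected number of such subgraphs, given that a specified $\pi$ of length at most $j$ is present. A segment between given vertices at times $s,s'$ contributes at most
$$N^{-1}e^{q|s-s'|}+\sum_H qN^{-2}e^{q(s+s'-2t(H))}\le2N^{-1}e^{q(s+s')},$$
where $H$ ranges over possible hidden sources of the segment. The path added at a collider $C$ contributes $O(\ell)N^{-1}e^{\tau-t(C)}$, by (3). Summing over one collider, and charging it the factor $2/N$ of the preceding segment, gives
$$\theta=\sum_C\frac2N\,e^{2qt(C)}\,\frac{O(\ell)}N\,e^{\tau-t(C)}=O(\ell e^\tau/N)=O(\ell N^{-\delta}).$$
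Here we used $q<1/2$. Whole and truncated excursions together contribute at most
$$O(\ell^2)N^{-1}e^{2q\tau}\sum_{k=0}^{k_0}\theta^k+O(\ell)e^{q\tau}\theta^{k_0}=O(\ell^2N^{-\delta}).$$

The expected number of paths $\pi$, over all $W$ and $V$, is at most $\ell e^{\tau-t(X)}$. By Markov's inequality, whp fewer than $e^{\tau-t(X)}/\ell$ descendants fail. ■

### 4.3 The giant block

After time $\ell$, the hidden ancestors of a vertex form a large block, and it is costly for other vertices to avoid it. In this subsection $\ell$ may be any sequence with $\ell\ge\log N$ and $\ell\to\infty$. An event is *increasing* if it depends only on the edges and is preserved by adding edges.

**Lemma 4.5** *Fix small $\delta,\varepsilon>0$. Let $T=t(Y)\ge(1+\delta)\ell$ and $qT\to\infty$. Put*
$$f(V)=q\big(\min\{t(V),T\}-\varepsilon T\big)_+,\qquad g(V)=(1-\varepsilon)\big(T-(1+\varepsilon)\ell-t(V)\big)_+.$$
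*There is an event $\mathcal E$ of probability $1-o(1)$ such that, for all $W\ne Z$ and all increasing events $\mathcal I$,*
$$\mathbb P(\mathcal E,\ \mathcal I,\ Z\text{ not attached to }Y)\le\mathbb P(\mathcal I)\,e^{-f(Z)},\tag{5}$$
$$\mathbb P(\mathcal E,\ W\text{ not covered by }Y)\le e^{-f(W)-g(W)},\tag{6}$$
$$\mathbb P(\mathcal E,\ \mathcal I,\ Z\text{ not attached},\ W\text{ not covered})\le\mathbb P(\mathcal I)\,e^{-f(Z)-f(W)-g(W)}.\tag{7}$$

**Proof** Take $\eta>0$ small in terms of $\delta$ and $\varepsilon$. Let $\mathbf U$ be the set of vertices before $Y$, with two residue classes modulo $\lceil8/\eta\rceil$ removed. We build a large part of the block of $Y$ using only edges within $\mathbf U\cup\{Y\}$. Put $\tau=T-(1+\eta)\ell$, so that $\tau\ge\delta T/4$.

First expose the edges among the vertices of $\mathbf U\cup\{Y\}$ with time greater than $\tau$. There are at least $(1+\eta/3)\ell N$ such vertices. By Lemma 4.1, whp we can choose a set $\mathbf A\subseteq\mathbf U$ of $\lceil N\sqrt\ell\,\rceil$ ancestors of $Y$ among them.

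Call a vertex of $\mathbf U$ with time at most $\tau$ *tied* if it has a child in $\mathbf A$. Vertices are tied independently with probability $1-o(1)$, and tied vertices are ancestors of $Y$.

Whp there are at least $q\eta TN/2$ tied hidden vertices of time at most $\eta T$. The edges among them are unexposed and form an Erdős–Rényi graph whose mean degree tends to infinity. Whp its largest component $\mathbf C$ contains at least half of them [3].

Each vertex of $(\mathbf U\cup\{Y\})\setminus\mathbf A$ with time greater than $\eta T$ now has a parent in $\mathbf C$ with probability $1-o(1)$, independently. In particular whp $Y$ has one, so all of $\mathbf C$ is attached to $Y$.

Among the vertices of $\mathbf U\setminus\mathbf A$ with time greater than $\eta T$ and a parent in $\mathbf C$, let $\Gamma$ be the hidden ones and $\Delta$ the tied ones. A vertex with a parent in $\Gamma$ is attached to $Y$. A vertex with a child in $\Delta$ is covered by $Y$. We claim that whp, for every vertex $V$,
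$$\#\{H\in\Gamma:H<V\}\ge Nf(V),\qquad\#\{D\in\Delta:D>V\}\ge Ng(V).\tag{8}$$

For the first bound, note that $|\mathbf A|=o(NT)$ and $qNT\to\infty$. By the law of large numbers, whp $\Gamma$ has at least $qN(s-O(\eta)T)$ members before each of the finitely many times $s\le T$ that are multiples of $\eta T$. Monotonicity in $s$ gives the bound.

For the second, read $\mathbf U$ backward from time $\tau$ to time $\eta T$. Its vertices lie in $\Delta$ independently with probability $1-o(1)$. Summing Chernoff bounds over $k$ shows that whp, for every $k\ge\eta\ell N$ in this range, at least $(1-\eta)k$ of the first $k$ do. So the number of members of $\Delta$ after time $w$ is at least
$$(1-\eta)^2N\big(\tau-\max\{w,\eta T\}\big)-2\eta\ell N.$$
Since $\eta T\le4\eta\tau/\delta$, the bound follows for small $\eta$.

Let $\mathcal E$ be the event that this construction succeeds for each of the finitely many choices of $\mathbf U$. Given $W,Z\ne Y$, choose $\mathbf U$ to avoid both, and condition on $\mathbf L$ and on the edges within $\mathbf U\cup\{Y\}$.

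The event in (7) requires the absence of all edges from $\Gamma$ to $Z$, from $\Gamma$ to $W$, and from $W$ to $\Delta$. These edges are distinct and unexposed, and by (8) there are at least $N(f(Z)+f(W)+g(W))$ of them. Conditioning on their absence cannot raise the probability of $\mathcal I$. Averaging gives (7), and the same argument gives (5) and (6). If $W$ or $Z$ equals $Y$, the corresponding events are empty. ■

### 4.4 Survival in dense networks

**Theorem 4.6** *Let $d/\log n\to\infty$, and suppose that $d=o(n)$ or $qn\to\infty$. With $\lambda=qd$ and $a,b,\gamma$ as in (2), all equal to $1$ if $q=0$,*
$$r^+=b^2-(b-a)_+^2+o(1),\qquad r^-=1-(1-\gamma)^2+o(1).$$

**Proof** Passing to a subsequence, assume that $a,b,\gamma$ converge, and use the same letters for their limits. Assume also that $N\to\infty$ or that $N$ is bounded. In the first case keep $\ell=\log N$. In the second, $\lambda\to\infty$ and $b=0$, and we let $\ell\to\infty$ so slowly that $\ell=o(\lambda)$ and $\ell\le\log n$. In both cases $\ell=o(d)$.

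Fix $0<x<y<1$ with $x\notin\{a,\gamma\}$ and $y\ne b$. Put $X=\lceil xn\rceil$ and $Y=\lceil yn\rceil$. By (4), whp $X\dashrightarrow Y$. We show that
$$\mathbb P\big((X,Y)\in An\big)\to\mathbf 1\{x<a,\ y<b\},\qquad\mathbb P\big((Y,X)\in NAn\big)\to\mathbf 1\{x<\gamma\}.\tag{9}$$
Integrating over the triangle $x<y$ then proves the theorem. Below, $\delta>0$ is a small constant depending on $x$ and $y$, and $\varepsilon$ is small in terms of $\delta$.

*Ancestral relations, $x>a$.* Here $qt(X)\ge(1+\delta)\log d$. Apply Lemma 4.5 to $X$, using (5) with $\mathcal I=\{X\to Z\}$. On $\mathcal E$, the expected number of children not attached to $X$ is at most $de^{-(1-\varepsilon)qt(X)}=o(1)$. By Theorem 3.3(1), whp $(X,Y)\notin An$.

*Ancestral relations, $y>b$.* Here $T=t(Y)$ satisfies $qT\ge(\frac12+\delta)\ell$. Use (7) with $\mathcal I=\{W\to Z\}$, noting that $f(Z)\ge f(W)$. On $\mathcal E$, the expected number of edges of the kind required by Theorem 3.3(2) is at most
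$$\sum_{W<Y}\big(T-t(W)\big)e^{-2f(W)-g(W)}.$$
Terms with $T-t(W)\le4\ell$ contribute $O(\ell^2)e^{\ell-2(1-2\varepsilon)qT}=o(1)$. The others have $g(W)\ge(T-t(W))/2$ and contribute $O(N\ell e^{-2\ell})=o(1)$. So whp $(X,Y)\notin An$.

*Ancestral relations, $x<a$ and $y<b$.* Now $N\to\infty$ and $q\to0$. Choose $x<x'<\min\{a,y\}$ and put $\sigma=x'd$. Then
$$q\sigma\le(1-\delta)\log d,\qquad qt(Y)\le(\tfrac12-\delta)\ell.$$
Expose $\mathbf L$ and the graph up to $X$. Whp $X$ has an anchor $W$, and at most $N(1-\delta+o(1))\log d$ vertices up to time $\sigma$ are hidden.

Take as a pool the clean vertices with times in $(t(X),\sigma]$ that are not children of $W$. Whp there are at least $Nd^{\delta/2}$ of them. The edges within the pool, and those from $X$ to it, remain unexposed. By Lemma 4.1, whp $X$ has at least $m=\min\{N^{1-\delta},d^2\}$ descendants along paths in the pool. No pool vertex is adjacent to $W$, so these descendants are anchored and invariant by Lemma 3.2(2).

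Since $me^{-2q\sigma}\to\infty$, Lemma 4.3 applies uniformly to the observed vertices with times in $(\sigma+\ell+2,\sigma+\ell+4]$. There are $(2+o(1))N$ of them. By Markov's inequality, whp at least $N$ are anchored invariant descendants of $X$.

These vertices precede time $t(Y)-\ell-2$, and $Ne^{-2qt(Y)}\to\infty$. A second application of Lemma 4.3 gives $(X,Y)\in An$ whp.

*Non-ancestral relations, $x>\gamma$.* Here $qt(X)\ge(1+\delta)\log n$. Apply Lemma 4.5 to $X$. If $t(W)\ge(1-\varepsilon)t(X)$, then $f(W)\ge(1+\delta/2)\log n$. Otherwise $g(W)\ge\varepsilon t(X)/2\ge2\log n$. By (6) and a union bound, whp $X$ covers every vertex. The same holds for $Y$, so whp $(Y,X)\notin NAn$ by Theorem 3.3(3).

*Non-ancestral relations, $x<\gamma$.* Again $q\to0$. Choose $x<x'<\min\{\gamma,y\}$. Whp $\mathbf L$ is such that each observed vertex between $X$ and $x'n$ is, independently and with probability at least $n^{-1+\delta}$, clean and not a child of $X$. So whp there is a first such vertex $W$.

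Let $U$ be the first child of $X$ after $W$. Whp $U\le W+o(n)$. The edges among vertices from $W$ onward are unexposed, so by (4), whp $W\dashrightarrow Y$ and $U\dashrightarrow Y$.

The set $\mathrm{pa}(W)$ separates $X$ from $W$. The paths $X\to U\dashrightarrow Y$ and $W\dashrightarrow Y$ avoid this set and first meet at a member of $\mathrm{an}(Y)$. Adding $Y$ to the set therefore connects $X$ and $W$. By F3, $(Y,X)\in NAn$. ■

Four consequences are worth recording.

* Put $\lambda^+=\min\{\log d,\frac12\log(n/d)\}$. Then $r^+\to1$ exactly when $\lambda\le(1+o(1))\lambda^+$, and $r^+\to0$ exactly when $\lambda^+=o(\lambda)$.
* The threshold $\lambda^+$ is largest at $d=n^{1/3}$, where it equals $\frac13\log n$. So at every density in this range, negative conclusions tolerate at least three times as many hidden variables as positive ones. For $d=n^{1/3}$ and $\lambda=\log n$, we get $r^-\to1$ and $r^+\to1/9$.
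* For $q=0$ and $d=o(n)$, both rates tend to one. The rates then also give the share of the full PAG's conclusions about retained variables that the marginal keeps.
* At constant density, $r^+\to0$ as soon as the expected number of hidden variables tends to infinity, however slowly.

### 4.5 Survival at logarithmic degree

**Theorem 4.7** *Let $d/\log n\to c\in(1,\infty)$, and fix $q\in[0,1)$. Then*
$$\frac{(1-2q)_+}{\max\{1,(c-1)^2\}}\le\liminf r^+\le\limsup r^+\le(1-2q)_+.$$
*In particular, $r^+\to0$ if and only if $q\ge1/2$, and $r^+\to(1-2q)_+$ for $1<c\le2$.*

**Proof** Here $\ell=\log N\sim\log n$. Fix $x>0$ and $h<c-1$, and take $X,Y$ with $t(X)=x\ell+o(1)$ and $t(Y)=(1+h)\ell+o(1)$. By (4), the ancestral pairs asymptotically fill the triangle $0<x<h<c-1$, of area $(c-1)^2/2$. It suffices to prove two claims about this triangle and integrate.

*If $h<1$ and $x<(1-2q)h$, then whp $(X,Y)\in An$.* In this case $q<1/2$. Put $\tau=t(Y)-\ell-2$. Lemma 4.4 supplies $m=N^{h-x-o(1)}$ anchored invariant descendants of $X$ by time $\tau$. Since $me^{-2q\tau}=N^{(1-2q)h-x-o(1)}\to\infty$, Lemma 4.3 applies.

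*If $x>(1-2q)h$, then whp $(X,Y)\notin An$.* In this case $q>0$, so Lemma 4.5 applies to $Y$. For small $\varepsilon$, (5) shows that whp $X$ is attached to $Y$. We may therefore assume that the edge $W\to Z$ required by Theorem 3.3(2) has $W,Z\ne X$.

Write $t(W)=w\ell$ and $t(Z)=s\ell$. Let $\mathcal I$ be the event that $W\to Z$, $X\dashrightarrow Z$ and $Z\dashrightarrow Y$. A path from $X$ to $Z$ either avoids the edge $W\to Z$ or passes through $W$, and paths from $Z$ to $Y$ use only later edges. So (3) gives
$$\mathbb P(\mathcal I)\le N^{-2+s-x-(s-h)_++o(1)}.$$
By (7), the probability that $\mathcal E$ holds and $W\to Z$ is such an edge is at most $N^{-2+\beta+O(\varepsilon)}$, where
$$\beta=\min\{s,h\}-qs-\big(qw+(h-w)_+\big)-x.$$
Now $\min\{s,h\}-qs\le(1-q)h$ and $qw+(h-w)_+\ge qh$. Hence $\beta\le(1-2q)h-x<0$, uniformly in $W$ and $Z$. There are $N^{2+o(1)}$ pairs, so a union bound with small $\varepsilon$ proves the claim. ■

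### 4.6 Ranking by marginal frequency

In [12], a pair is scored by the fraction of random marginals in which it is found ancestral, among those that retain it. Give the score zero to a pair that is never retained, and count ties as one half in the area under the ROC curve (AUC).

**Corollary 4.8** *Under the assumptions of Theorem 4.6, with an independence oracle and any fixed number of independently drawn marginals, the AUC of this ranking differs from $(1+r^+)/2$ by a term that tends to zero in probability.*

**Proof** False pairs always score zero. So the AUC is $(1+F)/2$, where $F$ is the fraction of true pairs with a positive score. Pass to a subsequence as in Theorem 4.6.

If $x<a$ and $y<b$, then $q\to0$, and by (9) whp the first marginal retains and identifies the pair. If $x>a$ or $y>b$, then whp none of the marginals identifies it. By Markov's inequality, whp only $o(n^2)$ pairs are exceptions to these statements or to (4). Hence $F-r^+\to0$ in probability. ■

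## 5 DISCUSSION

We determined how much identifiable causal information remains when variables are dropped at random from a random network. Three patterns in the simulations of [12] have counterparts with perfect tests: sensitivity to density, sensitivity to marginal size, and the greater stability of negative conclusions. In dense networks, whether a true relation survives is asymptotically decided by the positions of its endpoints in the causal order. A low frequency across marginals is therefore not, by itself, evidence against the relation.

The results are asymptotic and assume an independence oracle. They do not predict the rate of finite-sample conflicts in networks of twenty variables. They also do not limit methods that use interventions, rank constraints or functional assumptions.

Two questions remain open at degree $c\log n$: the exact limit of $r^+$ for $c>2$ and $0<q<1/2$, where Theorem 4.7 gives only bounds, and the limit of $r^-$. Section 3 holds for every DAG, so it may also be useful for networks with hubs or variables that are not hidden at random.
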